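# The cost of finding the blocks: matrix–vector complexity of block-sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-sparse PCA recovers a spike below the classical phase transition by searching over subsets of $K$ blocks of $b$ variables. We quantify the cost of this search for all algorithms that access the data through adaptive matrix–vector products. The setting is the Gaussian single-spike model with $N=Kb$ variables, a proportional number of samples, $b\ge\log^2N$, and block energies at most a constant times their average. For any prior on these energies, with uniform directions inside the blocks, an algorithm using $q\le b^{1-\delta}$ products finds a vector correlated with the spike with probability at most $(q^C\Phi)^{1-\delta}+e^{-b^{1-\delta}}$. Here $\Phi$ is the probability that the best fixed choice of block weights brings the spike within an arbitrarily small margin of the phase transition. With the margin reversed, weighted PCA succeeds with probability about $\Phi$ using $O(\log N)$ products. For spikes supported on a fixed fraction of the blocks, with $\log N\ll K\le N^{1/2-\delta}$, we deduce the exact exponent of the optimal success probability, which is a binary rate–distortion function. The lower bounds are unconditional and hold for any correlation between samples. The upper bounds require this correlation to be nonsingular and known or consistently estimated.

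*Keywords:* random matrix theory, PCA, block sparsity, query complexity.

## 1. Introduction

Consider $n$ Gaussian samples with covariance $I_N+\omega uu^*$, where $\|u\|=1$ and $N/n\to c\in(0,\infty)$. The dominant sample eigenvector is correlated with $u$ only when $\lambda\triangleq\omega^2/c$ exceeds one (Baik and Silverstein, 2006; Paul, 2007). Sparse PCA lowers this threshold by discarding variables that carry little of the energy of $u$ (Johnstone and Lu, 2009; Yuan and Zhang, 2013).

Couillet and McKay (preprint) treat vectors whose energy occupies a non-vanishing fraction of the variables but is localized in blocks. Their BlockPCA algorithm divides the variables into a fixed number $K$ of blocks and selects the best of the $2^K$ unions. A greedy rule shortens the search when individual blocks are above their own phase transition. When only large unions are, the search remains exponential in $K$.

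This raises the question of whether the exponential cost belongs to the algorithm or to the problem. An iterative method might learn the block energies and the eigenvector together, with progress on each helping the other. A broader form of the question is which structural assumptions make PCA computationally easier (Wang et al., 2023).

We answer both questions, for block structure, in the matrix–vector model. An algorithm may multiply the data matrix or its transpose by adaptively chosen vectors, and may do unlimited computation between products. This covers power and Lanczos iterations on arbitrary submatrices, truncated power iterations, gradient methods and approximate message passing. Our conclusion is that adaptivity gains at most a polynomial factor over guessing the block weights before seeing the data. Under the assumptions of Section 2, the results are as follows.

1. For every prior on the block energies, $q\le b^{1-\delta}$ products are worth at most about $q^C$ guesses (Theorem 1). The comparison is made at signal strengths that differ by an arbitrarily small factor.
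2. For every family of energy profiles, the worst-case number of products lies between a power of a covering number of the family and that covering number times $O(\log N)$. The lower bound is capped at $b^{1-\delta}$ (Corollary 1).
3. Suppose that $u$ is supported on a fraction $\rho$ of the blocks, $\rho<\lambda<1$ and $\log N\ll K\le N^{1/2-\delta}$. Then the best success probability with $b^{1-\delta}$ products is $e^{-(\Psi+o(1))K}$, where
$$\Psi=H(\rho)-H(y),\qquad y(1-y)=\rho(1-\rho/\lambda),$$
and $H$ is the binary entropy (Theorem 2).

For example, if half of the blocks are active and $\lambda=0.8$, about $2^{0.189K}$ separate runs of an iterative method are necessary and sufficient.

The main obstacle is that an adaptive algorithm can mix its earlier answers differently in each block. It thereby uses matrices, rather than numbers, as block weights. We show that its progress is controlled by the resolvent of a linear pencil in the unknown block energies. We then prove that a pencil of size $q$ can be simulated by $q^C$ scalar weight vectors, with $C$ independent of $K$ (Lemma 2).

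*Notation:* The transpose of $A$ is $A^*$, its operator norm is $\|A\|$ and its Frobenius norm is $\|A\|_F$. A singular matrix is given $\|A^{-1}\|=\infty$. Logarithms are natural. A random vector $x$ is *$\sigma^2$-subgaussian* if $\mathbb Ee^{\langle a,x\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Constants $C$ may change from line to line and depend only on the parameters declared fixed.

## 2. Model and assumptions

We observe $Y=(I_N+\omega uu^*)^{1/2}X$, where $X\in\mathbb R^{N\times n}$ has independent standard Gaussian entries, $\omega>0$ is fixed and $N/n\to c$. Correlated samples are treated in Remark 1. The *null model* is $Y=X$. We use the equivalent representation
$$Y=X+\sqrt\omega\,u\xi^*,\qquad \xi\sim\mathcal N(0,I_n)\text{ independent of }X. \tag{1}$$

Let $N=Kb$, and split the variables into blocks $\mathcal J_1,\dots,\mathcal J_K$ of size $b$. Both $K$ and $b$ may depend on $N$. The *profile* $p$ of $u$ and the vector $\alpha$ of block signal-to-noise ratios are
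$$p_k\triangleq\|u_{\mathcal J_k}\|^2,\qquad \alpha=\alpha(p)\triangleq\omega\sqrt{n/b}\;p .$$
PCA on a union $\mathcal I$ of blocks is above its phase transition when $\sum_{k\in\mathcal I}\alpha_k>\sqrt{|\mathcal I|}$. This is the inequality $\langle w,\alpha\rangle>1$ for the normalized indicator $w$ of $\mathcal I$.

For fixed $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of profiles with $p_k\le\kappa/K$ for all $k$. There is a constant $\Lambda\ge1$ such that, on $\mathcal P_\kappa$,
$$0\le\alpha_k\le\Lambda/\sqrt K,\qquad\|\alpha\|\le\Lambda. \tag{2}$$

A probability $\pi$ on $\mathcal P_\kappa$ defines a random spike: draw $p\sim\pi$, then draw the $u_{\mathcal J_k}$ independently and uniformly on the spheres of radii $\sqrt{p_k}$. The *guessing probability* of $\pi$ at level $t$ is
$$\Phi_\pi(t)\triangleq\sup_{\|w\|\le1}\pi\big(\langle w,\alpha\rangle\ge t\big).$$

An *algorithm with $q$ products* makes $q$ successive queries, each returning $Yz$ or $Y^*v$ exactly. Each query, and the final output, is an arbitrary measurable function of the earlier answers and of an independent random seed. The algorithm may depend on $\omega$ and $\pi$. A unit vector $\hat u$ is *$\eta$-successful* if $|\hat u^*u|\ge\eta$.

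## 3. Results

### 3.1. One guess of the block weights

Call $w\in\mathbb R^K$ *$M$-admissible* if $\|w\|=1$ and $0\le w_k\le M/\sqrt K$ for all $k$. For such $w$, set $a_i=\sqrt{n/b}\,w_k$ for $i\in\mathcal J_k$, and
$$D\triangleq\operatorname{diag}\Big(\frac{a_i}{1+a_i}\Big),\qquad\tau\triangleq\Big(1+\frac1n\sum_ia_i\Big)^{1/2}. \tag{3}$$

> **Algorithm 1** (weighted PCA with weights $w$ and tolerance $\eta_0$).
> 1. From a standard Gaussian vector, run $\lceil\eta_0^{-2}\log N\rceil$ power iterations with $D^{1/2}YY^*D^{1/2}$. Let $v$ be the resulting unit vector.
> 2. Return $\hat u=D^{1/2}v/\|D^{1/2}v\|$.
> 3. *Accept* if $\|Y^*D^{1/2}v\|\ge\sqrt n(\tau+2\eta_0)$.

**Proposition 1.** *Fix $\varepsilon,M>0$. There are $\eta_0,\eta>0$ such that the following hold, uniformly over $M$-admissible $w$ and unit vectors $u$.*

*(i) The probability that Algorithm 1 accepts a vector that is not $\eta$-successful is at most $2e^{-\eta_0^2n/2}$. The same bound holds for acceptance in the null model.*

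*(ii) If $\langle w,\alpha\rangle\ge1+\varepsilon$, then Algorithm 1 accepts with probability $1-o(1)$.*

*Proof.* Take $\eta_0<1$ small enough for Lemma 3 in Section 6. By that lemma and Gaussian concentration, $\|D^{1/2}X\|\le\sqrt n(\tau+\eta_0)$ and $\|\xi\|\le2\sqrt n$, except with probability $2e^{-\eta_0^2n/2}$. On this event there is no acceptance in the null model. Under (1), since $\|D^{1/2}v\|\le1$, acceptance forces $|\hat u^*u|\ge\eta\triangleq\eta_0/(2\sqrt\omega)$.

For (ii), Lemma 3 gives $\|D^{1/2}Y\|\ge\sqrt n(\tau+4\eta_0)$ with probability $1-o(1)$. Let $\varpi$ be the squared component of the normalized starting vector along a top eigenvector. Then $\varpi\ge N^{-2}$ with probability $1-o(1)$. By log-convexity of moments, the Rayleigh quotient after $j$ iterations is at least $\varpi^{1/(2j+1)}$ times the top eigenvalue. Hence $\|Y^*D^{1/2}v\|\ge e^{-\eta_0^2/2}\sqrt n(\tau+4\eta_0)$. As $\tau$ is bounded, this implies acceptance for small $\eta_0$. ∎

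On $\mathcal P_\kappa$, admissibility costs nothing. Suppose $\|w\|\le1$ and $\langle w,\alpha\rangle\ge1+\varepsilon$. Set to zero the negative entries of $w$ and those above $2\Lambda/(\varepsilon\sqrt K)$. By (2), this lowers $\langle w,\alpha\rangle$ by at most $\varepsilon/2$ and leaves a vector of norm at least $1/\Lambda$. After normalization it is $2\Lambda^2/\varepsilon$-admissible. This modification does not depend on $\alpha$.

Consequently, for every $\pi$, an algorithm with $O(\log N)$ products is $\eta$-successful with probability at least
$$(1-o(1))\,\Phi_\pi(1+\varepsilon). \tag{4}$$

### 3.2. A converse for all adaptive algorithms

Our main result is that (4) cannot be substantially improved.

**Theorem 1.** *Fix $\kappa\ge1$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$, and assume $b\ge\log^2N$. There is a constant $C$ such that, for all large $N$, every probability $\pi$ on $\mathcal P_\kappa$ and every algorithm with $2\le q\le b^{1-\delta}$ products,*
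$$\mathbb P\big(|\hat u^*u|^2\ge b^{-\delta/2}\big)\le\big(q^C\,\Phi_\pi(1-\varepsilon)\big)^{1-\delta}+\exp(-b^{1-\delta}). \tag{5}$$
*If the algorithm outputs a test, its rejection probabilities in the spiked and null models differ by at most $(q^C\Phi_\pi(1-\varepsilon))^{1-\delta}+Cb^{-\delta/5}$.*

The proof is given in Section 4.

### 3.3. The worst case over a family of profiles

For $\mathcal P\subset\mathcal P_\kappa$, define the fractional covering number $\mathcal N(t)\in[1,\infty]$ by
$$\frac1{\mathcal N(t)}\triangleq\sup_{\mathsf Q}\inf_{p\in\mathcal P}\mathsf Q\big(\langle w,\alpha(p)\rangle\ge t\big),$$
where $\mathsf Q$ ranges over probabilities on $\{\|w\|\le1\}$. Let $Q_\eta(\mathcal P)$ be the least $q\ge2$ for which some algorithm is $\eta$-successful with probability at least $1/2$ for every $u$ with profile in $\mathcal P$.

**Corollary 1.** *Under the assumptions of Theorem 1, for every fixed $\eta>0$ and all large $N$,*
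$$Q_\eta(\mathcal P)\ge\min\{\mathcal N(1-\varepsilon)^{1/C},\,b^{1-\delta}\}.$$
*If $\log\mathcal N(1+\varepsilon)=o(N)$, then $Q_\eta(\mathcal P)\le C\,\mathcal N(1+\varepsilon)\log N$ for some fixed $\eta>0$.*

*Proof.* Choose a finite $\mathcal P_0\subset\mathcal P$ such that $\alpha(\mathcal P_0)$ is an $\varepsilon/2$-net of $\alpha(\mathcal P)$. Consider the game between $w$ and $p\in\mathcal P_0$ with payoff $1\{\langle w,\alpha(p)\rangle\ge1-\varepsilon/2\}$. It has finitely many distinct strategies, and its value is at most $1/\mathcal N(1-\varepsilon)$ by the net property. The minimax theorem gives $\pi$ with $\Phi_\pi(1-\varepsilon/2)\le1/\mathcal N(1-\varepsilon)$. By (5), success with $q\le b^{1-\delta}$ requires $q^C\ge\mathcal N(1-\varepsilon)/5$, and the factor $5$ is absorbed by enlarging $C$.

For the upper bound, take $\mathsf Q$ within a factor two of optimal and draw $\lceil4\mathcal N(1+\varepsilon)\rceil$ weight vectors. One of them satisfies $\langle w,\alpha\rangle\ge1+\varepsilon$ with probability at least $1-e^{-2}$. Modify each as in Section 3.1, discard those that are not admissible, run Algorithm 1 on the others and return the first accepted output. Proposition 1 and a union bound conclude. ∎

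### 3.4. The exact exponent for block-sparse spikes

Let $\mathcal U_s$ be the set of all unit vectors supported on at most $s$ blocks, with $s/K\to\rho\in(0,1)$. Ordinary PCA works when $\lambda>1$. When $\lambda<\rho$, even PCA on the $s$ true blocks fails. In the intermediate range $\rho<\lambda<1$, define $y(\lambda)\in(0,\min\{\rho,1-\rho\})$ and $\Psi(\lambda)>0$ by
$$y(1-y)=\rho\Big(1-\frac\rho\lambda\Big),\qquad\Psi(\lambda)\triangleq H(\rho)-H(y).$$
This is Shannon's rate–distortion function of a Bernoulli$(\rho)$ source at Hamming distortion $y$. Let $\pi_s$ be the prior that spreads the energy equally over a uniformly chosen set of $s$ blocks.

**Theorem 2.** *Fix $\rho<\lambda<1$ and $\delta\in(0,1/4]$. Let $K\to\infty$ with $K\le N^{1/2-\delta}$, and write $\Psi=\Psi(\lambda)$.*

*(i) For every $\varepsilon>0$ there is $\eta>0$ such that Algorithm 1, with suitable random weights, is $\eta$-successful with probability at least $e^{-(\Psi+\varepsilon)K}$ for every $u\in\mathcal U_s$. The first accepted output among $\lceil e^{(\Psi+\varepsilon)K}\rceil$ independent runs is $\eta$-successful with probability $1-o(1)$.*

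*(ii) Under $\pi_s$, for every fixed $\eta>0$, an algorithm with $q\le b^{1-\delta}$ products and $\log q=o(K)$ is $\eta$-successful with probability at most $e^{-(\Psi-o(1))K}$. The condition on $\log q$ is automatic when $K\gg\log N$.*

*(iii) Under $\pi_s$, for every fixed $\eta>0$, any algorithm that is $\eta$-successful with probability at least $1/2$ uses at least $\min\{e^{K/C},b^{1-\delta}\}$ products.*

*Proof.* (i) Fix $\lambda'\in(\rho,\lambda)$ with $\Psi(\lambda')<\Psi+\varepsilon/2$, and let $y=y(\lambda')$. Define $\iota\in(0,1)$ by $\iota(1-y)+(1-\iota)y=\rho$. Then
$$\iota(1-y)^2+(1-\iota)y^2=\rho-y(1-y)=\rho^2/\lambda'.$$
Draw a uniform set $\mathcal I$ of $i=\lfloor\iota K\rfloor$ blocks. Put $x_k=1-y$ on $\mathcal I$ and $x_k=y$ elsewhere, and let $w=x/\|x\|$. We have $\|x\|^2\sim K\rho^2/\lambda'$, so $w$ is admissible with a fixed $M$.

Let $\mathcal S$ be a set of $s$ blocks containing the support of $u$, and let $j=\lfloor(1-y)i\rfloor$. Then
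$$\mathbb P(|\mathcal I\cap\mathcal S|=j)=\binom ij\binom{K-i}{s-j}\Big/\binom Ks=e^{-(\Psi(\lambda')+o(1))K}.$$
Given this event, each block of $\mathcal S$ belongs to $\mathcal I$ with probability $j/s$. The conditional mean of $\langle x,p\rangle$ is therefore $y+(1-2y)j/s\to\rho/\lambda'$, whatever the profile. Since $\alpha=(1+o(1))\sqrt{\lambda K}\,p$, the conditional mean of $\langle w,\alpha\rangle$ tends to $\sqrt{\lambda/\lambda'}>1$.

As $\langle w,\alpha\rangle$ is bounded, it exceeds a fixed number larger than one with conditional probability bounded away from zero. Proposition 1 now gives both claims. False acceptances have total probability at most $e^{O(K)-\eta_0^2n/2}\to0$.

(ii) and (iii). Take $\varepsilon$ so small that $\lambda_\varepsilon=\lambda/(1-\varepsilon)^2<1$. For $\|w\|\le1$, let $\mathcal E$ be the family of supports with $\langle w,\alpha\rangle\ge1-\varepsilon$, and assume it is nonempty. Let $x_k$ be the fraction of its members that contain block $k$. Averaging over $\mathcal E$ gives $\omega\sqrt{n/b}\,\|x\|/s\ge1-\varepsilon$. Since $\sum_kx_k=s$,
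$$\frac1K\sum_kx_k(1-x_k)\le\rho-\rho^2/\lambda_\varepsilon+o(1).$$
The expansion $H(x)=\log2-\sum_{j\ge1}\frac{(1-4x(1-x))^j}{2j(2j-1)}$ shows that $H(x)$ is a concave increasing function of $x(1-x)$. By subadditivity of entropy and Jensen's inequality,
$$\log|\mathcal E|\le\sum_kH(x_k)\le KH(y(\lambda_\varepsilon))+o(K).$$
Thus $\Phi_{\pi_s}(1-\varepsilon)\le e^{-(\Psi(\lambda_\varepsilon)-o(1))K}$.

Also $b^{1-\delta}\ge\sqrt N\gg K$, so the last term of (5) is negligible. Theorem 1 gives (iii) directly. For (ii), apply it with any $\delta'\le\delta$, and let $\delta'$ and $\varepsilon$ tend to zero after $N\to\infty$. ∎

### 3.5. Practical considerations

**Remark 1 (Correlated samples).** Couillet and McKay observe $YT^{1/2}$ for a deterministic $T\succeq0$. A product with this matrix can be simulated by one product with $Y$, so all our lower bounds hold for every $T$, known or not. If $T$ is known and nonsingular, the upper bounds hold after whitening. They also hold with an estimate satisfying $\|\hat T^{-1/2}T\hat T^{-1/2}-I_n\|\to0$, because the norms in Proposition 1 then change by a factor $1+o(1)$.

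**Remark 2 (Many runs).** Consider a method that forms a list of candidates, each from a separate run with at most $b^{1-\delta}$ products. It then selects one candidate by any rule, even with full access to $Y$. For $\log N\ll K\le N^{1/2-\delta}$, a union bound and Theorem 2(ii) show that constant success probability requires $e^{(\Psi-o(1))K}$ runs. By Theorem 2(i), this exponent is attained by guessing the support up to Hamming distortion $y$ and using soft weights.

**Remark 3 (BlockPCA).** When its eigenvalues and eigenvectors are computed by power iterations, BlockPCA is an algorithm in the sense of Section 2. In the setting of Theorem 2, no reorganization of its search can bring the number of products below $\min\{e^{K/C},b^{1-\delta}\}$.

### 3.6. Connection to existing work

The closest lower bound is that of Simchowitz et al. (2018). For a uniformly distributed spike above the phase transition, they show that the overlap grows at most geometrically with the number of products, which yields bounds logarithmic in $N$. We borrow their reduction to orthonormal queries and their use of truncated likelihood-ratio moments. Here the overlap *can* grow geometrically if the profile is known, and the task is to show that ignorance of the profile prevents this. Celentano et al. (2020) bound the error of general first-order methods for a fixed number of iterations and priors with independent coordinates.

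For ordinary sparse PCA, Bandeira et al. (2020) and Ding et al. (2024) give low-degree evidence for hardness below the phase transition, and the latter match it with subexponential algorithms. Wang et al. (2023) study union-of-subspace structures, with evidence of hardness for paths and trees. Theorem 1 concerns a different computational model and covers every prior on $\mathcal P_\kappa$, at sharp signal strength.

Weights of the form (3), and thresholds for known block structure, are familiar from heteroscedastic PCA and inhomogeneous spiked models (Behne and Reeves, 2022; Hong et al., 2023; Mergny et al., 2024). Proposition 1 is a version for mismatched weights, included for completeness. Lemma 1 is in the spirit of entropy-efficient decompositions of measures (Eldan, 2020), although its proof is elementary.

## 4. Proof of Theorem 1

Put $\gamma=1-\varepsilon$, $\theta=\delta/10$ and $\ell=b^{1-\delta}$, so that $\log N=o(\ell)$. By conditioning on the seed, we may assume that the algorithm is deterministic.

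### 4.1. A stronger oracle

We work in $\mathbb R^n\oplus\mathbb R^N$ and regard $\mathbb R^n$ as block $0$. Let $P_0,\dots,P_K$ be the projections on the blocks, whose dimensions are $n_0=n$ and $n_k=b$. Write
$$\xi=r\zeta,\quad\|\zeta\|=1,\qquad\beta=\sqrt\omega\,r,\qquad h=(\zeta,u).$$
Let $\mathbf Y$ be the symmetric matrix that acts as $Y$ on $\mathbb R^n$ and as $Y^*$ on $\mathbb R^N$.

After inserting dummy queries and applying Gram–Schmidt, we may assume that there are $2q$ orthonormal queries $v_t$, with $v_t\in\mathbb R^n$ for odd $t$ and $v_t\in\mathbb R^N$ for even $t$. Let $\Pi_t$ project on the summand that does not contain $v_t$, and let $m_t=\beta v_t^*h$.

Let $O_t$ project on the orthogonal complement of $v_1,\dots,v_{t-1}$. By symmetry of $\mathbf Y$, the vector $(I-O_t)\mathbf Yv_t$ is determined by the earlier answers. Given $h$, $r$ and those answers, the restriction of $X$ to the unqueried subspaces on both sides is still standard Gaussian, by induction on $t$. Hence $O_t\mathbf Yv_t$ has conditional law $\mathcal N(m_tO_t\Pi_th,\,O_t\Pi_t)$.

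The algorithm can therefore be simulated from the answers
$$g_t=m_t\Pi_th+z_t,\qquad z_t\sim\mathcal N(0,\Pi_t)\text{ independent}, \tag{6}$$
by applying $O_t$ to $g_t$. It suffices to treat the oracle (6). In the null model $g_t=z_t$, and we denote the law of $(g_t)_{t\le2q}$ by $\mathbb P_0$.

Except with probability $e^{-2\ell}$, we have $r\le\sqrt n+2\sqrt\ell$. Fix such an $r$. Let $\mathbb P_p$ be the law of the answers given $p$ and $r$.

### 4.2. The pencil generated by the algorithm

For $t\le2q$, write $V=[v_1,\dots,v_t]$ and $G=[g_1,\dots,g_t]$. Define the $t\times t$ matrices
$$A_k\triangleq\frac{r^2}n\,\frac{V^*P_0G}{\sqrt n}\,\frac{V^*P_kG}{\sqrt b},\qquad k=1,\dots,K.$$
They depend on the answers and on $r$, but not on $p$.

Let $\Delta=Cb^{-\delta/2}$. Let $\mathcal G_t=\mathcal G_t(p)$ be the event that, at every time up to $t$,
$$\|P_jG\|^2\le n_j(1+\Delta)\quad(0\le j\le K), \tag{7}$$
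$$\Big\|\Big(I-\sum_k\alpha_kA_k\Big)^{-1}\Big\|\le Cb^\theta. \tag{8}$$
The event $\mathcal G_0$ always holds, and we put $\mathcal G=\mathcal G_{2q}$.

Under $\mathbb P_0$, the nonzero part of $P_jG$ at time $2q$ is an $n_j\times q$ standard Gaussian matrix. Its norm exceeds $\sqrt{n_j}+\sqrt q+x$ with probability at most $e^{-x^2/2}$. Taking $x^2=6\ell$ shows that (7) fails with probability at most $e^{-2\ell}$.

When (7) holds,
$$\sum_k\frac{(V^*P_kG)(V^*P_kG)^*}b\preceq(1+\Delta)\sum_kV^*P_kV\preceq(1+\Delta)I .$$
It follows that $\sum_kA_kA_k^*\preceq(r^2/n)^2(1+\Delta)^2I\preceq\gamma^{-1}I$ for large $N$. For each fixed sequence of answers satisfying (7), we apply Lemma 2 at each of the $2q$ times. By Fubini's theorem,
$$\int\mathbb P_0(\mathcal G^c)\,\pi(dp)\le q^C\Phi_\pi(\gamma)+e^{-2\ell}. \tag{9}$$

### 4.3. Concentration of the posterior

We claim that on $\mathcal G_t$, given $p,r,g_1,\dots,g_t$,
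$$h\text{ is }(Cb^{2\theta}/N)\text{-subgaussian}. \tag{10}$$

Put $\Gamma=P_0/n+\sum_kp_kP_k/b$, so that $\|\Gamma\|\le C/N$. Under the prior, $h=\Gamma^{1/2}x$, where the block components of $x$ are independent and uniform on the spheres of radii $\sqrt{n_j}$. This gives (10) for $t=0$.

For $t\ge1$, define
$$F=\Gamma^{1/2}G,\qquad M=\beta\Gamma^{1/2}V,\qquad f=F^*x,\qquad m=M^*x.$$
Since $\|\Pi_sh\|=1$ for every $s$, the likelihood of the answers relative to $\mathbb P_0$ is exactly
$$\exp\big(\langle m,f\rangle-\|m\|^2/2\big). \tag{11}$$
We have $\|M\|\le C$. Also $\|F\|^2\le1+\Delta$ by (7), because $G^*P_0G$ is supported on even indices and the other $G^*P_kG$ on odd indices.

*The resolvent.* Write $A\triangleq M^*F=B_0+B$, where
$$B_0=\frac\beta nV^*P_0G,\qquad B=\frac\beta b\sum_kp_kV^*P_kG.$$
The matrix $B_0$ is supported on odd rows and even columns, and $B$ on even rows and odd columns. Hence $B_0^2=B^2=0$, both have norm at most $\|A\|\le C$, and
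$$(I+B_0)(I-A)(I+B)=I-B_0B=I-\sum_k\alpha_kA_k .$$
By (8), $\|(I-A)^{-1}\|\le Cb^\theta$.

*The quadratic form.* For an arbitrary vector $x$, let
$$\mathcal Q(x)\triangleq\|x\|^2-2\langle m,f\rangle+\|m\|^2=\|x\|^2-\|f\|^2+\|f-m\|^2,$$
and let $x'=x-Ff$. Then $\|x'\|^2\le\|x\|^2-\|f\|^2+\Delta\|f\|^2$, so
$$\|x'\|^2+\|f-m\|^2\le\mathcal Q(x)+2\Delta\|x\|^2 .$$
Moreover, $(I-A)f=(f-m)+M^*x'$ and $\|x\|\le\|x'\|+2\|f\|$. Therefore
$$\|x\|^2\le Cb^{2\theta}\big(\mathcal Q(x)+2\Delta\|x\|^2\big).$$
As $b^{2\theta}\Delta\to0$, we obtain
$$\mathcal Q(x)\ge\|x\|^2/(Cb^{2\theta}). \tag{12}$$

*Log-concavity.* Let $E_j$ be the span of the columns of $P_jV$ and $P_jG$. Its dimension $d_j$ is at most $4q$. The likelihood (11) depends only on the projection $y=(y_0,\dots,y_K)$ of $x$ on $\bigoplus_jE_j$. The prior density of $y$ is proportional to
$$\prod_j\big(1-\|y_j\|^2/n_j\big)^{(n_j-d_j-2)/2}$$
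on a product of balls. Its negative logarithm has Hessian at least $(1-Cq/b)I$.

By (12) and $q/b\le b^{-\delta}$, the negative log-posterior of $y$ has Hessian at least $I/(Cb^{2\theta})$. The same is true after any exponential tilt. By the inequality of Brascamp and Lieb (1976), a density $e^{-U}$ on a convex set with $\nabla^2U\succeq\sigma^{-2}I$ has covariance at most $\sigma^2I$. The log-moment generating function of $y$ thus has Hessian at most $Cb^{2\theta}I$. The posterior is even, so $y$ is centered and $Cb^{2\theta}$-subgaussian.

Given $y$, the block components of $x-y$ are independent and uniform on spheres of radius at most $\sqrt{n_j}$, in spaces of dimension at least $n_j/2$. They are therefore $2$-subgaussian. Hence $x$ is $Cb^{2\theta}$-subgaussian, which proves (10).

### 4.4. Comparison with the null model

Fix $p$ and a history in $\mathcal G_t$, with $t<2q$. Write $\Pi=\Pi_{t+1}$, and let $m$ now denote the scalar $m_{t+1}$. By (10), there is $S=Cb^\theta\ge1$ such that, under the posterior, $h$ is $(S^2/N)$-subgaussian and $m$ is $S^2$-subgaussian.

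The next answer has the law of $\mathcal N(m\Pi h,\Pi)$ mixed over the posterior. Let $R=2S\sqrt\ell$, and replace the mean by
$$\mu=m\,1_{\{|m|\le R\}}\,\Pi h.$$
This changes the mixture by at most $2e^{-2\ell}$ in total variation. Let $\varphi$ be the density of the new mixture with respect to $\mathcal N(0,\Pi)$, and let $J=\lceil1/\delta\rceil$. With independent posterior copies of $\mu$, Gaussian integration and convexity give
$$\mathbb E_0\varphi^J=\mathbb E\exp\Big(\sum_{i<j\le J}\langle\mu_i,\mu_j\rangle\Big)\le\mathbb Ee^Z,\qquad Z\triangleq\binom J2\langle\mu,\mu'\rangle .$$

By Cauchy–Schwarz, $\|\mathbb E\mu\|\le S^2/\sqrt N$, so $\mathbb EZ\le CS^4/N$. The variable $W=\langle\Pi h,h'\rangle$ is $(S^2/N)$-subgaussian, as is seen by conditioning on $h'$. We have $|Z|\le C|mm'W|$ and also
$$|Z|\le CR|mW|\le\frac{CRS^2}{\sqrt N}\Big(\frac{m^2}{S^2}+\frac{NW^2}{S^2}\Big),\qquad\frac{RS^2}{\sqrt N}\le Cb^{-\delta/5}\to0 .$$
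Hölder's inequality and subgaussian moment bounds then give $\mathbb EZ^2e^{|Z|}\le CS^6/N$. From $e^Z\le1+Z+Z^2e^{|Z|}$ we conclude that
$$\mathbb E_0\varphi^J\le1+CS^6/N. \tag{13}$$

Define a law $\tilde{\mathbb P}_p$ on sequences of answers as follows. At time $t+1$, use the truncated mixture if $\mathcal G_t$ holds, and $\mathcal N(0,\Pi_{t+1})$ otherwise. Iterating (13) yields
$$\mathbb E_0\Big(\frac{d\tilde{\mathbb P}_p}{d\mathbb P_0}\Big)^J\le(1+CS^6/N)^{2q}\le1+Cb^{-2\delta/5}.$$
By Hölder's inequality and the $\chi^2$ bound on total variation,
$$\tilde{\mathbb P}_p(\mathcal G^c)\le2\,\mathbb P_0(\mathcal G^c)^{1-\delta},\qquad d_{\rm TV}(\tilde{\mathbb P}_p,\mathbb P_0)\le Cb^{-\delta/5}. \tag{14}$$

We can couple $\mathbb P_p$ and $\tilde{\mathbb P}_p$ step by step so that they agree up to and including the first failure of $\mathcal G_t$, except with probability $4qe^{-2\ell}$. Thus
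$$\max\big\{\mathbb P_p(\mathcal G^c),\,d_{\rm TV}(\mathbb P_p,\tilde{\mathbb P}_p)\big\}\le2\,\mathbb P_0(\mathcal G^c)^{1-\delta}+4qe^{-2\ell}. \tag{15}$$

Finally, $\hat u$ is a function of the answers. On $\mathcal G$, (10) bounds the conditional probability of $|\hat u^*u|^2\ge b^{-\delta/2}$ by $2\exp(-Nb^{-7\delta/10}/C)\le e^{-2\ell}$.

Average (15) over $p$, using Jensen's inequality and (9), and restore the exceptional values of $r$. The probability in (5) is at most
$$2\big(q^C\Phi_\pi(\gamma)\big)^{1-\delta}+2e^{-2(1-\delta)\ell}+(4q+2)e^{-2\ell}.$$
This gives (5) after enlarging $C$. The statement on tests follows in the same way from (14) and (15). ∎

## 5. Discussion and future perspectives

Below the classical phase transition, localized energy helps a matrix–vector algorithm only to the extent that its location can be guessed. For block-sparse spikes this makes an exponential search unavoidable within the range of Theorem 2, although the optimal exponent is smaller than that of exhaustive enumeration.

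The results have limits. The lower bounds apply to runs of at most $b^{1-\delta}$ products, which is nearly $N$ when $K=N^{o(1)}$. They are not running-time bounds for algorithms that read all of $Y$, and we do not claim that $\Psi$ is a barrier for those. We have not optimized the power $C$ in (5), so for $K=O(\log N)$ the total number of products is determined only up to a power. The upper bounds give a positive correlation with $u$, not necessarily the largest one.

Two extensions seem natural. With an unknown and unstructured $T$, our lower bounds remain valid but need not be sharp. With several spikes, each block energy becomes a matrix, and the pencil of Section 4.2 suggests that the guesses should be matrix-valued too.

## 6. Technical lemmas

For a probability $\pi$ on $\mathbb R^K$, we keep the notation $\Phi_\pi(\gamma)=\sup_{\|w\|\le1}\pi(\langle w,\alpha\rangle\ge\gamma)$.

**Lemma 1 (A concentrated part).** *Let $\pi$ be a probability on $\{\|\alpha\|\le\Lambda\}$ with $\Phi_\pi(\gamma)\le e^{-L}$, where $\gamma,L>0$. There are a vector $\bar a$ with $\|\bar a\|<\gamma$ and a set $\mathcal H$ with $\pi(\mathcal H)>0$ such that, for all unit vectors $e$ and all $x>0$,*
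$$\pi\big(\langle e,\alpha-\bar a\rangle\ge x\,\big|\,\mathcal H\big)\le e^{-Lx^2/(2\Lambda^2)}.$$

*Proof.* Let $\mathcal H_a=\{\alpha:\langle\alpha-a,a\rangle\ge0\}$. The function
$$a\mapsto\pi(\mathcal H_a)\,e^{L\|a\|^2/(2\Lambda^2)}$$
is upper semicontinuous, equals one at $a=0$, and vanishes for $\|a\|>\Lambda$. Let $\bar a$ be a maximizer and put $\mathcal H=\mathcal H_{\bar a}$. Then $\pi(\mathcal H)\ge e^{-L/2}>\Phi_\pi(\gamma)$. If $\bar a\ne0$, then $\langle\alpha,\bar a/\|\bar a\|\rangle\ge\|\bar a\|$ on $\mathcal H$, which forces $\|\bar a\|<\gamma$.

The set $\mathcal C=\{\alpha\in\mathcal H:\langle e,\alpha-\bar a\rangle\ge x\}$ is closed and convex. If it is nonempty, let $a$ be its point of least norm. Then $\mathcal C\subset\mathcal H_a$, and
$$\|a\|^2=\|\bar a\|^2+2\langle a-\bar a,\bar a\rangle+\|a-\bar a\|^2\ge\|\bar a\|^2+x^2 .$$
Maximality of $\bar a$ gives $\pi(\mathcal C)\le\pi(\mathcal H_a)\le\pi(\mathcal H)e^{-Lx^2/(2\Lambda^2)}$. ∎

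**Lemma 2 (From matrix weights to scalar weights).** *Fix $\gamma\in(0,1)$, $\Lambda\ge1$ and $\theta>0$. There is a constant $C$, independent of $K$, with the following property. Let $q\ge2$, and let $A_1,\dots,A_K$ be real square matrices of size at most $q$ with $\sum_kA_kA_k^*\preceq\gamma^{-1}I$. Write $A(\alpha)=\sum_k\alpha_kA_k$. Then, for every probability $\pi$ on $\{\|\alpha\|\le\Lambda\}$,*
$$\pi\big(\|(I-A(\alpha))^{-1}\|>Cq^\theta\big)\le q^C\,\Phi_\pi(\gamma).$$

*Proof.* Put
$$\varrho=\frac{\gamma^{-1/2}}{1-\sqrt\gamma},\qquad C_1=2\Lambda\varrho\ge2,\qquad j=\Big\lceil\frac{\theta\log q}{\log C_1}\Big\rceil,\qquad L=C_2j,$$
with $C_2$ to be chosen. Note that $q\le C_1^{j/\theta}$, $C_1^j\le C_1q^\theta$ and $e^L\le q^C$.

Let $\mathcal B$ be the set of $\alpha$ with $\|(I-A(\alpha))^{-1}\|>2C_1q^\theta/(1-\sqrt\gamma)$. Suppose, for a contradiction, that $\pi(\mathcal B)>e^L\Phi_\pi(\gamma)$. Then Lemma 1 applies to $\pi(\cdot\,|\,\mathcal B)$ and provides $\bar a$ and $\mathcal H$.

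Draw $\alpha,\alpha'$ independently from $\pi(\cdot\,|\,\mathcal B\cap\mathcal H)$, and set $z=\alpha-\bar a$ and $z'=\alpha'-\bar a$. Since $\|z'\|\le2\Lambda$, conditioning on $z'$ gives $\mathbb P(|\langle z,z'\rangle|\ge x)\le2e^{-Lx^2/(8\Lambda^4)}$. Therefore
$$\mathbb E\langle z,z'\rangle^{2j}\le2\,j!\,(8\Lambda^4/L)^j\le(16\Lambda^4/C_2)^j. \tag{16}$$

We have $\|A(\bar a)\|\le\gamma^{-1/2}\|\bar a\|\le\sqrt\gamma$. Define $E_k=(I-A(\bar a))^{-1}A_k$ and $E=\sum_kz_kE_k$. Then
$$I-A(\alpha)=(I-A(\bar a))(I-E),\qquad\sum_kE_kE_k^*\preceq\varrho^2I,\qquad\|E\|\le C_1 .$$

For a word $\mathbf k=(k_1,\dots,k_j)$, write $E_{\mathbf k}=E_{k_1}\cdots E_{k_j}$ and $z_{\mathbf k}=z_{k_1}\cdots z_{k_j}$. By induction, $\sum_{\mathbf k}E_{\mathbf k}E_{\mathbf k}^*\preceq\varrho^{2j}I$. The Gram matrix $(\operatorname{tr}E_{\mathbf k}E_{\mathbf l}^*)_{\mathbf k,\mathbf l}$ is positive semidefinite, so its Frobenius norm is at most its trace, which is at most $q\varrho^{2j}$. Also, $\sum_{\mathbf k,\mathbf l}(\mathbb Ez_{\mathbf k}z_{\mathbf l})^2=\mathbb E\langle z,z'\rangle^{2j}$. By Cauchy–Schwarz and (16),
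$$\mathbb E\|E^j\|_F^2=\sum_{\mathbf k,\mathbf l}\mathbb E[z_{\mathbf k}z_{\mathbf l}]\operatorname{tr}E_{\mathbf k}E_{\mathbf l}^*\le\Big(\frac{4\Lambda^2\varrho^2C_1^{1/\theta}}{\sqrt{C_2}}\Big)^j .$$

Choose $C_2$ so that the bracket equals $1/5$. Then some $\alpha\in\mathcal B$ has $\|E^j\|\le1/2$. For this $\alpha$,
$$\|(I-E)^{-1}\|=\Big\|(I-E^j)^{-1}\sum_{i<j}E^i\Big\|\le2C_1^j\le2C_1q^\theta .$$
Together with $\|(I-A(\bar a))^{-1}\|\le1/(1-\sqrt\gamma)$, this contradicts $\alpha\in\mathcal B$. ∎

**Lemma 3 (Weighted norms).** *Let $w$ be $M$-admissible, with $D$ and $\tau$ as in (3). Then $\mathbb E\|D^{1/2}X\|\le\sqrt n\,\tau$. For fixed $M$ and $\varepsilon$, and all sufficiently small fixed $\eta_0>0$,*
$$\mathbb P\big(\|D^{1/2}Y\|\ge\sqrt n(\tau+4\eta_0)\big)\to1,$$
*uniformly over $w$ and $u$ with $\langle w,\alpha\rangle\ge1+\varepsilon$.*

*Proof.* Write $d_i=a_i/(1+a_i)$. We have $\sum_ia_i^2=n$, $\omega\sum_ia_iu_i^2=\langle w,\alpha\rangle$ and $a_i\le M'$ for a constant $M'$.

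*The noise.* For $y=D^{1/2}v$ and unit vectors $v,z$, compare the process $y^*Xz$ with $\|y\|\langle g',z\rangle+\langle g,y\rangle$, where $g,g'$ are independent standard Gaussian vectors. The squared increments of the second process exceed those of the first by
$$(\|y\|-\|y'\|)^2+2\big(\|y\|\|y'\|-\langle y,y'\rangle\big)\big(1-\langle z,z'\rangle\big)\ge0 .$$
The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) therefore bounds the expected supremum of the first by that of the second. Since $\|y\|^2+\sum_iv_i^2/(1+a_i)=1$, Cauchy–Schwarz bounds the second process by $(\|g'\|^2+\sum_ia_ig_i^2)^{1/2}$. The mean of this quantity is at most $\sqrt n\,\tau$.

*The spike.* The columns of $D^{1/2}Y$ have covariance $D+\omega D^{1/2}uu^*D^{1/2}$. At $x_0=1+\varepsilon/(1+M')$,
$$\omega\sum_i\frac{u_i^2d_i}{x_0-d_i}\ge\frac{\langle w,\alpha\rangle}{1+(x_0-1)(1+M')}\ge1 .$$
The largest eigenvalue of this covariance is thus at least $x_0$. The others dominate the corresponding ordered entries $d_{(2)}\ge\dots\ge d_{(N)}$ of $D$. Hence $Y^*DY/n$ has the law of a matrix that dominates
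$$\frac{x_0}n\chi_1\chi_1^*+W,\qquad W=\frac1n\sum_{i\ge2}d_{(i)}\chi_i\chi_i^*,$$
with independent $\chi_i\sim\mathcal N(0,I_n)$. By the first part and Gaussian concentration, $\|W\|\le\tau^2+o_P(1)$.

For uniformity it suffices to consider arbitrary sequences $(w,u)$, and subsequences along which the empirical law of the $d_i$ converges to some $\nu$. Define
$$\psi(s)=\frac1s+c\int\frac t{1-st}\,\nu(dt),\qquad0<s\le1 .$$
Then $\tau^2\to\psi(1)$ and $c\int t^2(1-t)^{-2}\nu(dt)=1$. It follows that $\psi'(s)\le1-s^{-2}$, and so $\psi(s)\ge\psi(1)+(1-s)^2$.

By Silverstein and Bai (1995), the spectral distribution of $W$ converges, and the transform $\mathfrak g(z)=\lim n^{-1}\operatorname{tr}(z-W)^{-1}$ satisfies
$$z=\frac1{\mathfrak g}+c\int\frac t{1-t\mathfrak g}\,\nu(dt)$$
off the real axis. By continuity this also holds for large real $z$, so $\mathfrak g(\psi(s))=s$ for small $s>0$. The limiting spectrum lies in $[0,\psi(1)]$, so the identity extends analytically to all $s\in(0,1)$.

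Take $s_0=2/(1+x_0)$. Concentration of Gaussian quadratic forms gives, in probability,
$$\frac{x_0}n\chi_1^*(\psi(s_0)-W)^{-1}\chi_1\to x_0s_0>1 .$$
With probability tending to one, the rank-one perturbation of $W$ therefore has an eigenvalue above $\psi(s_0)\ge\tau^2+(1-s_0)^2-o(1)$. Since $\tau$ is bounded and $s_0$ depends only on $M'$ and $\varepsilon$, the claim follows. ∎

## References

Baik, J., Silverstein, J. W., 2006. Eigenvalues of large sample covariance matrices of spiked population models. Journal of Multivariate Analysis 97 (6), 1382–1408.

Bandeira, A. S., Kunisky, D., Wein, A. S., 2020. Computational hardness of certifying bounds on constrained PCA problems. In: Innovations in Theoretical Computer Science.

Behne, J. K., Reeves, G., 2022. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. In: AISTATS. arXiv:2106.11950.

Brascamp, H. J., Lieb, E. H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22 (4), 366–389.

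Celentano, M., Montanari, A., Wu, Y., 2020. The estimation error of general first order methods. In: Conference on Learning Theory.

Couillet, R., McKay, M. Optimal block-sparse PCA for high dimensional correlated samples. Preprint.

Ding, Y., Kunisky, D., Wein, A. S., Bandeira, A. S., 2024. Subexponential-time algorithms for sparse PCA. Foundations of Computational Mathematics 24, 865–914.

Eldan, R., 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probability Theory and Related Fields 176, 737–755.

Hong, D., Yang, F., Fessler, J. A., Balzano, L., 2023. Optimally weighted PCA for high-dimensional heteroscedastic data. SIAM Journal on Mathematics of Data Science 5 (1), 222–250.

Johnstone, I. M., Lu, A. Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. Journal of the American Statistical Association 104 (486), 682–693.

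Mergny, P., Ko, J., Krzakala, F., 2024. Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.

Paul, D., 2007. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica 17, 1617–1642.

Silverstein, J. W., Bai, Z. D., 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. Journal of Multivariate Analysis 54 (2), 175–192.

Simchowitz, M., El Alaoui, A., Recht, B., 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Symposium on Theory of Computing. arXiv:1804.01221.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Wang, G., Lou, M., Pananjady, A., 2023. Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535.

Yuan, X.-T., Zhang, T., 2013. Truncated power method for sparse eigenvalue problems. Journal of Machine Learning Research 14, 899–925.
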